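# Quantitative convergence of continuous time Markov processes with geometric drift to an arbitrary pseudo-small set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider right-continuous Markov processes on a Polish space which satisfy a drift condition $\mathcal AU\le-\lambda U+\Lambda\mathbf 1_C$, where $U\ge1$ everywhere, $U\ge B\ge1$ off $C$, and $C$ is $(t^*,\epsilon)$-pseudo-small. Roberts and Rosenthal (1996) bounded the convergence rate when $\lambda>\Lambda/B$. We remove this restriction, without assuming aperiodicity, reversibility or monotonicity. We prove explicit exponential convergence on the time scale
$$T=\kappa^2\Big(\frac1\lambda+\frac{\min\{t^*+1/\lambda,\ \kappa t^*\}}{\epsilon}\Big),\qquad \kappa=1+\frac{2\Lambda}{\lambda B}.$$
For $\epsilon\le1/2$, and all admissible values of the other parameters, this scale is optimal up to a universal factor, even if $C$ is required to be small. The universal constants are large.

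**Keywords.** Markov process, rates of convergence, drift condition, pseudo-small set, aperiodicity, martingale.

**AMS Subject Classification.** 60J25.

## 1. Introduction.

This paper asks how fast a continuous time Markov process must converge, if all that is known about it is one geometric drift condition and one minorization condition.

Roberts and Rosenthal (1996, Theorems 3 and 8 and Corollary 4) obtained bounds by coupling two copies of the process when both are in a small or pseudo-small set $C$. To deduce such joint visits from $\mathcal AU\le-\lambda U+\Lambda\mathbf 1_C$, they need $\lambda>\Lambda/B$, where $B=\inf_{x\notin C}U(x)$. Thus $C$ must contain a large level set of $U$. Size conditions of this kind also appear in Douc, Moulines and Rosenthal (2004) and Hairer and Mattingly (2011). They are costly, since a minorization may deteriorate or fail when $C$ is enlarged.

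Known bounds without a size condition assume something else. Lund, Meyn and Tweedie (1996) and Roberts and Tweedie (2000) exploit stochastic monotonicity. In discrete time, Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013) use a strong aperiodicity constant, while Jerison (2019) uses reversibility and a non-negative spectrum. These four papers need a genuine small set. In continuous time, Bardet, Christen and Fontbona (2015) and Cloez and Gabriel (2019) assume quantitative forms of aperiodicity. Down, Meyn and Tweedie (1995) prove exponential convergence for irreducible aperiodic processes, without an explicit rate.

In discrete time an extra assumption is unavoidable, because periodic chains can satisfy both conditions (Hairer and Mattingly, 2011, Remark 3.3). We show that in continuous time none is needed. Theorem 1 (Section 2) bounds the distance to stationarity in terms of $\lambda,\Lambda,B,t^*,\epsilon$ and the initial value of $U$ alone, for any pseudo-small set for which the drift condition holds. To our knowledge, no such bound was available for $\lambda\le\Lambda/B$, even for small sets. Theorem 2 shows that, for $\epsilon\le1/2$, our rate has the right order jointly in all five parameters.

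For small sets the qualitative mechanism is familiar: spending positive time in $C$ allows spread-out regeneration times (cf. Asmussen, 2003, Chapter VII). A pseudo-small set does not supply regeneration times, so we use martingales instead. We show that a bounded space-time harmonic function is close, on $C$, to a function of time alone. An inequality on the real line (Section 3) then shows that this function of time varies slowly (Section 4). Examples attaining the bound are given in Section 5.

Several ingredients are borrowed. The final contraction step is that of Hairer and Mattingly (2011). Controlling time regularity by dissipated variance is in the spirit of space-time Poincaré inequalities (Cao, Lu and Wang, 2023). Sliding a set continuously against a translate is a device from sumset inequalities (Kemperman, 1964; Tao, 2018). Clocks which run only in $C$ go back to Neveu (1972). Our examples are relatives of the nearly periodic chain of Baxendale (2005, Section 3.1).

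## 2. Bounds without a size condition.

Let $\{X_t\}$ be a time-homogeneous, non-explosive Markov process with right-continuous paths on a Polish space $\mathcal X$. It has Borel transition probabilities $P^t(x,\cdot)$ and natural filtration $\{\mathcal F_t\}$. Write $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$.

Let $t^*>0$ and $0<\epsilon\le1$. A Borel set $C$ is $(t^*,\epsilon)$-*pseudo-small* if each pair $x,y\in C$ has a probability measure $Q_{xy}$ with
$$P^{t^*}(x,\cdot)\ge\epsilon\,Q_{xy}(\cdot),\qquad P^{t^*}(y,\cdot)\ge\epsilon\,Q_{xy}(\cdot).\tag{1}$$
It is $(t^*,\epsilon)$-*small* if one measure serves for all pairs.

Our drift condition is that, for a Borel function $U:\mathcal X\to[1,\infty)$ and constants $\lambda>0$ and $\Lambda<\infty$,
$$P^tU(x)+\lambda\int_0^tP^sU(x)\,ds\ \le\ U(x)+\Lambda\int_0^tP^s(x,C)\,ds,\qquad x\in\mathcal X,\ t\ge0.\tag{2}$$
This follows from $\mathcal AU\le-\lambda U+\Lambda\mathbf 1_C$, where $\mathcal A$ is the generator, together with the one-sided Dynkin formula assumed by Roberts and Rosenthal (1996). Letting $t\to\infty$ shows that (2) forces $\Lambda\ge\lambda$ and $C\neq\emptyset$.

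Let $B\ge1$ be any number such that $U\ge B$ off $C$; the choice $B=1$ is always allowed. Set
$$\kappa=1+\frac{2\Lambda}{\lambda B},\qquad T=\kappa^2\Big(\frac1\lambda+\frac{\min\{t^*+1/\lambda,\ \kappa t^*\}}{\epsilon}\Big).\tag{3}$$
We state the results first, and prove them afterwards.

**Theorem 1.** *Suppose that $C$ is $(t^*,\epsilon)$-pseudo-small, that (2) holds, and that $U\ge B\ge1$ off $C$. Then there is a unique stationary distribution $\pi$. For all $x\in\mathcal X$ and $t\ge0$,*
$$\|P^t(x,\cdot)-\pi\|\le3\exp\Big(-\frac{t-t_x}{10^9\,T}\Big),\qquad t_x=\frac2\lambda\log\Big(1+\frac{U(x)}B\Big),\tag{4}$$
*and*
$$\sup_{|f|\le U}|P^tf(x)-\pi(f)|\le\big(17\kappa B+2U(x)\big)\exp\Big(-\frac t{10^9\,T}\Big).\tag{5}$$

**Theorem 2.** *There is a universal constant $c<\infty$ with the following property. Let $\Lambda\ge\lambda>0$, $B\ge1$, $t^*>0$ and $0<\epsilon\le1/2$. Then there are a process satisfying the hypotheses of Theorem 1, for which $C$ is $(t^*,\epsilon)$-small and $U\le3B$, and a point $x$, such that*
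$$\|P^t(x,\cdot)-\pi\|\ge\tfrac12e^{-ct/T},\qquad t\ge0.$$

If $U(x)\le3B$ then $t_x\le3T$, so the two theorems combine as follows.

**Corollary 3.** *Fix parameters as in Theorem 2. Let $d(t)$ be the supremum of $\|P^t(x,\cdot)-\pi\|$ over all processes satisfying the hypotheses of Theorem 1, and all $x$ with $U(x)\le3B$. Then*
$$\tfrac12e^{-ct/T}\le d(t)\le4e^{-t/(10^9T)},\qquad t\ge0.$$
*The same holds if $C$ is required to be $(t^*,\epsilon)$-small.*

**Remark.** The scale $T$ has four regimes.

| Range of $\lambda t^*$ | $(0,\epsilon/\kappa]$ | $[\epsilon/\kappa,1/\kappa]$ | $[1/\kappa,1]$ | $[1,\infty)$ |
|---|---|---|---|---|
| Order of $T$ | $\kappa^2/\lambda$ | $\kappa^3t^*/\epsilon$ | $\kappa^2/(\lambda\epsilon)$ | $\kappa^2t^*/\epsilon$ |

**Remark.** The exponent in Corollary 4 of Roberts and Rosenthal (1996) is at most $\lambda-\Lambda/B=\lambda(3-\kappa)/2$. It vanishes as $\kappa\uparrow3$, whereas $1/T$ has order $\min(\lambda,\epsilon/t^*)$ for all $\kappa\le3$, and decreases only polynomially thereafter. For example, their Ornstein–Uhlenbeck calculation, with $U=1+x^2$ and $C=[-\alpha,\alpha]$, needs $\alpha^2>1+\sqrt2$. Theorem 1 applies for every $\alpha>1$. We have not optimized the factor $10^9$, however, and where the older bounds apply they will often be numerically better.

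We turn to the proofs. Say that a process is in *standard form* if (2) holds with $\lambda=1$ and $\Lambda=K\ge1$, and $C$ is $(\tau,\epsilon)$-pseudo-small. In that case put
$$\theta=\min\{1+\tau,K\tau\},\qquad\Theta=1+\theta/\epsilon,\qquad T_1=K^2\Theta,\qquad L_t=\int_0^t\mathbf 1_C(X_s)\,ds.$$
Note that $\theta\ge\tau$. The main step, proved in Section 4, is that large level sets become pseudo-small after a time of order $T_1$.

**Proposition 4.** *In standard form, if $U(x)+U(y)\le8K$, then for all $t>0$,*
$$\|P^t(x,\cdot)-P^t(y,\cdot)\|\le4000\sqrt{T_1/t}.$$

We also need two routine consequences of the drift condition.

**Lemma 5.** *In standard form,*
$$P^tU\le e^{-t}U+K(1-e^{-t}),\qquad\mathbf E_x\big(e^{-KL_t}\big)\le e^{-t}U(x).$$

**Proof.** For $k\in\{0,K\}$, let $H_t=e^{t-kL_t}$ and $h(t)=\mathbf E_x[H_tU(X_t)]$. For $s<t$,
$$h(t)-h(s)=\mathbf E_x\big[H_s(U(X_t)-U(X_s))\big]+\int_s^t\mathbf E_x\big[H_r(1-k\mathbf 1_C(X_r))U(X_t)\big]\,dr.$$
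Apply (2) to the first term. In the second, use $1\le P^{t-r}U\le U+K(t-r)$. This gives
$$h(t)-h(s)\le\int_s^t\mathbf E_x\big[(H_r-H_s)(U-K\mathbf 1_C)(X_r)+K(t-r)H_r+(K-k)H_r\big]\,dr.$$
On a bounded time interval, $H$ has a deterministic Lipschitz constant and $\mathbf E_xU(X_r)$ is bounded. So the first two terms contribute $O((t-s)^2)$. Summing over finer and finer partitions yields $h(t)\le U(x)+(K-k)(e^t-1)$. The two values of $k$ give the two claims. ∎

**Proof of Theorem 1.** Let $\tilde U=1+U/B$. Since $U\ge B$ off $C$,
$$B^{-1}(-\lambda U+\Lambda\mathbf 1_C)\le\tfrac\lambda2(-\tilde U+\kappa\mathbf 1_C).$$
Measure time in units of $2/\lambda$. The process is then in standard form, with drift function $\tilde U$, $K=\kappa$ and $\tau=\lambda t^*/2$. Put $t_0=10^8T_1$. In the original units, $t_0$ is at most $2\cdot10^8T$.

Let $V=\frac12+\tilde U/(8K)$, and let $\|\xi\|_V=\int V\,d|\xi|$ for signed measures $\xi$. Given $x$ and $y$, write $V(x)+V(y)=1+\ell$. By Lemma 5,
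$$\|P^{t_0}(x,\cdot)-P^{t_0}(y,\cdot)\|_V\le\|P^{t_0}(x,\cdot)-P^{t_0}(y,\cdot)\|+\tfrac14+e^{-t_0}\ell.$$
If $\ell\le1$, the first term on the right is at most $0.4$, by Proposition 4. If $\ell>1$, it is at most $1$. In both cases the right side is at most $\frac23(1+\ell)$. Integrating over the positive and negative parts of $\xi$ gives $\|\xi P^{t_0}\|_V\le\frac23\|\xi\|_V$ whenever $\xi(\mathcal X)=0$.

Hence $P^{t_0}$ has a unique fixed point $\pi$ in the complete space of probability measures integrating $V$. Each $\pi P^s$ is also such a fixed point, so $\pi$ is stationary. By Lemma 5, $\pi(\tilde U)\le K$. Therefore, if $t=s+nt_0$ with $s\ge0$ and $n$ a non-negative integer,
$$\|P^t(x,\cdot)-\pi\|\le\|P^t(x,\cdot)-\pi\|_V\le\Big(\frac23\Big)^n\Big(\frac54+\frac{e^{-s}\tilde U(x)}{8K}\Big).$$
In particular, there is no other stationary distribution.

For (4), which is trivial if $t<\log\tilde U(x)$, take $n=\lfloor(t-\log\tilde U(x))/t_0\rfloor$. For (5), take $n=\lfloor t/t_0\rfloor$ and use $U\le8KBV$. Finally return to the original units, noting that $\log(3/2)/(2\cdot10^8)>10^{-9}$. ∎

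## 3. An oscillation inequality on the line.

The set of times which a path spends in $C$ may be very irregular. We therefore need an estimate for convolution kernels about which little is known beyond their height. We write $|D|$ for Lebesgue measure.

**Lemma 6.** *Let $\nu$ be an even probability density, vanishing outside $[-1,1]$, with $\nu\le1/w$. Let $b>0$, let $m:[-1,b+2]\to[0,1]$ be Borel, and put*
$$\tilde m=m*\nu,\qquad\omega(s)=\sup_{0\le h\le1}|\tilde m(s+h)-\tilde m(s)|,$$
$$\mathcal E=\iint_{[-1,b+2]^2}(m(r)-m(r'))^2\,\nu(r-r')\,dr\,dr'.$$
*Then*
$$\int_0^b(m-\tilde m)^2\,ds\le\mathcal E,\qquad\int_0^b\omega^2\,ds\le\Big(\frac{48}w\Big)^2\mathcal E.$$

**Proof.** The first bound is Jensen's inequality. For the second, note that $\tilde m$ is continuous on $[0,b+1]$, so $\omega$ is measurable. Fix $s\in[0,b]$, and let $I=[s-1,s+1]$ and $J=[s-1,s+2]$. For an interval $I'$, write
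$$\partial_{I'}(\phi)=\iint_{I'\times I'}|\phi(r)-\phi(r')|\,\nu(r-r')\,dr\,dr'.$$
If $r\in I$, then $I$ contains $[r-1,r]$ or $[r,r+1]$, so $\int_I\nu(r-r')\,dr'\ge\frac12$. Hence
$$\partial_I(\mathbf 1_D)\ge2|D|\Big(\frac12-\frac{|D|}w\Big)\ge\frac{|D|}2\qquad\text{if }D\subseteq I,\ |D|\le\frac w4.\tag{6}$$

Let $\phi$ be an indicator function on $J$. For $0\le h\le1$, let $D_h=\{r\in I:\phi(r+h)\ne\phi(r)\}$. The triangle inequality gives
$$\partial_I(\mathbf 1_{D_h})\le\partial_I(\phi)+\partial_{I+h}(\phi)\le2\partial_J(\phi).$$
If $|D_h|\le w/4$, then (6) gives $|D_h|\le4\partial_J(\phi)$.

Suppose instead that $|D_h|>w/4$. Translation is continuous in $L^1$ and $D_0=\emptyset$, so some $h'<h$ has $|D_{h'}|=w/4$. Applying (6) to $D_{h'}$ gives $w\le16\partial_J(\phi)$. In either case,
$$|\phi*\nu(s+h)-\phi*\nu(s)|\le\min\{1,|D_h|/w\}\le16\,\partial_J(\phi)/w.$$

Apply this to $\phi=\mathbf 1_{\{m>a\}}$ and integrate over $a\in[0,1]$. We obtain $\omega(s)\le16\,\partial_J(m)/w$. By Cauchy–Schwarz,
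$$\omega(s)^2\le\frac{3\cdot16^2}{w^2}\iint_{J\times J}(m(r)-m(r'))^2\,\nu(r-r')\,dr\,dr'.$$
Now integrate over $s$. Each pair $(r,r')$ lies in $J\times J$ for a set of $s$ of measure at most $3$. ∎

## 4. Enlarging a pseudo-small set.

In this section we prove Proposition 4. Write $t=3N$. We may assume $N\ge60T_1$, since otherwise the bound exceeds $1$. In particular, $N\ge60K$ and $N\ge\tau+4$.

Fix a Borel function $f:\mathcal X\to[0,1]$. For real $s\le3N$, put
$$u(z,s)=P^{3N-s}f(z),\qquad M^s_r=u(X_r,s+r)\quad(0\le r\le3N-s).$$
Under any initial law, $M^s$ is a martingale with values in $[0,1]$. For $s\le3N-\tau$, let
$$v(z,s)=\mathbf E_z\big[(M^s_\tau-M^s_0)^2\big].$$
By right-continuity of the paths, $u$ and $v$ are jointly Borel. Our task is to bound $|u(x,0)-u(y,0)|$.

Pseudo-smallness enters only through the next lemma.

**Lemma 7.** *There is a Borel function $m$, with values in $[0,1]$, such that for all $s\le3N-\tau$ outside a Lebesgue null set,*
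$$(u(z,s)-m(s))^2\le v(z,s)/\epsilon\qquad\text{for every }z\in C.$$

**Proof.** For $z,z'\in C$, let $q=\int u(\cdot,s+\tau)\,dQ_{zz'}$. By (1) and Jensen's inequality, $v(z,s)\ge\epsilon(q-u(z,s))^2$, and likewise for $z'$. So the closed intervals with centres $u(z,s)$ and radii $\sqrt{v(z,s)/\epsilon}$, for $z\in C$, meet pairwise. It follows that they all contain
$$m(s)=\min\Big\{1,\ \inf_{z\in C}\big(u(z,s)+\sqrt{v(z,s)/\epsilon}\big)\Big\}.$$
Each set $\{m<a\}$ is a projection of a Borel set, and so is Lebesgue measurable (Kechris, 1995, Theorem 21.10). Changing $m$ on a null set makes it Borel. ∎

Let $\mu=\frac12(\delta_x+\delta_y)$, and put
$$g(s)=\mu P^sU,\qquad G=\frac1N\int_0^Ng(s)\,ds.$$
By Lemma 5, $1\le g\le4K$. Since $m$ is not random, we may study its regularity along one well-chosen path.

**Lemma 8.** *There are $w>0$ and a density $\nu$ as in Lemma 6 such that, for this $m$ and for $b=2N$,*
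$$\mathcal E\le67\,K\Theta/G,\qquad\mathcal E/w^2\le75\,K^2\Theta/G^2.$$

**Proof.** Throughout this proof the initial law is $\bar\mu=\frac1N\int_0^N\mu P^s\,ds$. Let $R=[-2,2N+2]$.

We first claim that
$$\int_R\mathbf E\big[(M^s_{r+h}-M^s_r)^2\big]\,ds\le h\qquad(r,h\ge0,\ r+h\le1+\tau).\tag{7}$$
Let $\rho=\bar\mu P^r$, so that $\|\rho P^h-\rho\|\le h/N$. Let $\varphi_s=(u(\cdot,s)-\frac12)^2$, which takes values in $[0,\frac14]$. The integrand in (7) equals
$$\rho P^h\varphi_{s+r+h}-\rho\varphi_{s+r}\le\frac h{4N}+\big(\rho\varphi_{s+r+h}-\rho\varphi_{s+r}\big).$$
The first term integrates to at most $3h/4$, since $|R|\le3N$. The integral of the second telescopes to at most $h/4$. This proves (7).

Next we choose $w$. Let $p=\mathbf E(L_1)$. We have $\bar\mu P^rU\ge G-4Kr/N$. Integrating (2), with $t=1$, against $\bar\mu$ therefore gives
$$Kp\ge G-6K/N\ge0.9\,G.\tag{8}$$
There is some $w\in[p/2,1]$ with
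$$\mathbf P(L_1\ge w)\ge\tfrac16\big(p+p^2/w^2\big).\tag{9}$$
Indeed, otherwise $p=\int_0^1\mathbf P(L_1\ge w)\,dw<\frac p2+\frac16(p+2p)=p$. By (8), $1/w\le20K/9$.

For $0\le r\le1$, define the adapted weights
$$a_r=w^{-1}\mathbf 1_C(X_r)\mathbf 1_{\{L_r<w\}}.$$
Then $\int_0^1a_r\,dr\le1$, with equality on $\{L_1\ge w\}$. Let
$$Z=\int_R\int_0^1a_r\,(M^s_0-m(s+r))^2\,dr\,ds.$$
By Lemma 7,
$$Z\le2\int_R\int_0^1a_r(M^s_r-M^s_0)^2\,dr\,ds+\frac2\epsilon\int_R\int_0^1a_r\,v(X_r,s+r)\,dr\,ds.$$
Orthogonality of martingale increments gives
$$(M^s_r-M^s_0)^2\le\mathbf E\big[(M^s_1-M^s_0)^2\mid\mathcal F_r\big],$$
$$v(X_r,s+r)=\mathbf E\big[(M^s_{r+\tau}-M^s_r)^2\mid\mathcal F_r\big]\le\mathbf E\big[(M^s_{1+\tau}-M^s_0)^2\mid\mathcal F_r\big].$$
The weights are adapted and have total mass at most $1$. So, by (7), the two double integrals have expectations at most $1$ and $1+\tau$ respectively. The second expectation is also at most $\tau/w$, by $a_r\le1/w$ and (7) with $h=\tau$. Thus
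$$\mathbf E(Z)\le2+\frac2\epsilon\min\{1+\tau,\tau/w\}\le5\Theta.$$

By (9), there is a sample path with $L_1\ge w$ and $Z\le30\Theta/(p+p^2/w^2)$. Fix it. For this path, $a$ is a probability density on $[0,1]$, bounded by $1/w$; extend it by zero. Then $\nu(h)=\int a_ra_{r+h}\,dr$ satisfies the assumptions of Lemma 6. Since $\nu(r-r')=\int a_{r-s}a_{r'-s}\,ds$,
$$\mathcal E\le\int_R\iint a_ra_{r'}\,(m(s+r)-m(s+r'))^2\,dr\,dr'\,ds\le2Z\le\frac{60\,\Theta}{p+p^2/w^2}.$$
The middle inequality holds because the inner double integral is twice the variance of $m(s+\cdot)$ under $a$. Both claims now follow from (8). ∎

**Proof of Proposition 4.** Take $\nu$ from Lemma 8, and define $\tilde m$ and $\omega$ as in Lemma 6. We shall show that $u(x,0)$ and $u(y,0)$ are both close to $\frac1N\int_0^N\tilde m(s)\,ds$.

We stop $M=M^0$ by a clock which starts at time $s$ and rings at rate $K$ while the process is in $C$. For $0\le s\le N$ and $r\ge s$, let
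$$W_{s,r}=e^{-K(L_r-L_s)},\qquad b_{s,r}=K\mathbf 1_C(X_r)W_{s,r}.$$
By Lemma 5 and the Markov property,
$$\mathbf E_\mu(W_{s,r})\le\min\{1,e^{-(r-s)}g(s)\}.\tag{10}$$
We have $W_{s,2N}+\int_s^{2N}b_{s,r}\,dr=1$ and $M_r=\mathbf E_z(M_{2N}\mid\mathcal F_r)$. Hence, for every $z$,
$$u(z,0)-\tilde m(s)=\mathbf E_z\Big[W_{s,2N}(M_{2N}-\tilde m(s))+\int_s^{2N}b_{s,r}(M_r-\tilde m(s))\,dr\Big].$$
Average this over $s\in[0,N]$, for $z=x$ and for $z=y$. Writing $A_r=\int_0^{r\wedge N}b_{s,r}\,ds$, we obtain
$$|u(x,0)-u(y,0)|\le2(E_0+E_1+E_2+E_3),$$
where
$$\begin{aligned}
E_0&=\frac1N\int_0^N\mathbf E_\mu(W_{s,2N})\,ds,\\
E_1&=\frac1N\,\mathbf E_\mu\int_0^{2N}A_r\,|M_r-m(r)|\,dr,\\
E_2&=\frac1N\,\mathbf E_\mu\int_0^{2N}A_r\,|m(r)-\tilde m(r)|\,dr,\\
E_3&=\frac1N\int_0^N\mathbf E_\mu\int_s^{2N}b_{s,r}\,|\tilde m(r)-\tilde m(s)|\,dr\,ds.
\end{aligned}$$
Put $\eta=\sqrt{T_1/N}$. By (10), $E_0\le Ge^{-N}\le4K/N\le\eta$.

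For the next two terms, let $F_r=\int_0^{r\wedge N}W_{s,r}\,ds$. Then $A_r=K\mathbf 1_C(X_r)F_r$, and $F'=\mathbf 1_{[0,N]}-A$ almost everywhere. Thus $A^2=KFA=KF\mathbf 1_{[0,N]}-KFF'$. Since $F_0=0$, (10) gives
$$\mathbf E_\mu\int_0^{2N}A_r^2\,dr\le K\,\mathbf E_\mu\int_0^NF_r\,dr\le KGN.\tag{11}$$
Also, with $q(r)=\mathbf E_\mu[(M_r-\frac12)^2]\in[0,\frac14]$,
$$\int_0^{2N}\mathbf E_\mu\,v(X_r,r)\,dr=\int_0^{2N}(q(r+\tau)-q(r))\,dr\le\tau/4.$$
Now $A_r$ vanishes unless $X_r\in C$. So Cauchy–Schwarz, (11), and Lemmas 6–8 give
$$E_1\le\sqrt{\frac{KG}N\cdot\frac\tau{4\epsilon}}\le\eta,\qquad E_2\le\sqrt{\frac{KG}N\,\mathcal E}\le9\eta.$$

Finally, $|\tilde m(r)-\tilde m(s)|\le\sum_j\omega(s+j)$, where the sum is over integers $0\le j\le r-s$. If $s+j\le2N$, then (10) gives
$$\mathbf E_\mu\int_{s+j}^{2N}b_{s,r}\,dr\le\mathbf E_\mu(W_{s,s+j})\le e^{-j/2}\sqrt{g(s)}.$$
Apply Cauchy–Schwarz in $s$ for each $j$, and then Lemmas 6 and 8:
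$$E_3\le\sum_{j\ge0}e^{-j/2}\sqrt{\frac GN}\Big(\int_0^{2N}\omega^2\,ds\Big)^{1/2}\le2.55\cdot48\sqrt{75}\,\frac{\eta}{\sqrt G}\le1100\,\eta.$$
Altogether,
$$|P^tf(x)-P^tf(y)|\le2222\,\eta=2222\sqrt{3T_1/t}\le4000\sqrt{T_1/t}.$$
Taking the supremum over $f$ completes the proof. ∎

## 5. Examples: nearly periodic processes.

In this section we prove Theorem 2. Our two main examples are in standard form, with given $K\ge300$, $\tau>0$ and $\epsilon\le1/2$. Each runs round a cycle of nearly constant duration. Both are piecewise deterministic with bounded jump rates, so Dynkin's formula holds for continuous, piecewise $C^1$ functions (Davis, 1984).

We bound convergence from below using eigenfunctions. Suppose that $P^t\psi=e^{zt}\psi$ for all $t$, where $z\in\mathbf C\setminus\{0\}$, and that $|\psi|$ attains a positive maximum at $x$. Then $\pi(\psi)=0$, and so
$$\|P^t(x,\cdot)-\pi\|\ge\frac{|P^t\psi(x)|}{2\sup|\psi|}\ge\tfrac12e^{-|\mathrm{Re}\,z|\,t}.\tag{12}$$

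**Lemma 9.** *Let $Y$ be a non-constant random variable with mean $\bar Y\ge0.9$, and suppose that*
$$\sigma^2\equiv\mathbf E\big[(Y-\bar Y)^2e^{|Y-\bar Y|}\big]\le1/100.$$
*Then $\mathbf E(e^{-zY})=1$ for some $z\ne0$ with $|\mathrm{Re}\,z|\le56\sigma^2$.*

**Proof.** Put $z=(2\pi i+\zeta)/\bar Y$, where $|\zeta|\le\frac12$. The equation becomes
$$e^\zeta-1=\mathbf E\big(e^{-z(Y-\bar Y)}\big)-1.$$
Since $|\mathrm{Re}\,z|<1$, the right side is analytic in $\zeta$. By Taylor's formula, its modulus is at most $\frac12|z|^2\sigma^2\le29\sigma^2$. On the circle $|\zeta|=50\sigma^2$, the left side has modulus at least $0.7|\zeta|=35\sigma^2$. Rouché's theorem gives a root inside this circle. ∎

### 5.1. A cycle with one random delay.

Let $\mathcal X=[0,1]$ and $w=2/K$. The process moves left at unit speed, waits at $0$ for an exponential time of mean $w$, and then jumps to $1$.

The singleton $C=\{0\}$ is $(\tau,\epsilon)$-small. For $U(x)=e^x$, we have $\mathcal AU=-U$ off $C$, and $\mathcal AU(0)+U(0)=(e-1)/w+1\le K$. So the process is in standard form.

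A cycle lasts $Y=1+w\xi$, where $\xi$ is standard exponential. Here $\sigma^2\le2w^2=8/K^2$. Lemma 9 gives $z\neq0$ with $e^{-z}=1+wz$ and
$$|\mathrm{Re}\,z|\le448/K^2.\tag{13}$$
The function $\psi(x)=e^{-zx}$ satisfies $\mathcal A\psi=z\psi$, so (12) applies.

### 5.2. A circle with a rare short cut.

Assume that $\theta\ge6\epsilon$, and put
$$w=6/K,\qquad\beta=\frac{12\epsilon}{w\theta}\le\frac2w.$$
Let $\mathcal X$ be the circle $[0,1)$. The process rotates forwards at unit speed, and while in $[0,3w)$ it jumps to $3w$ at rate $\beta$. Take $C=[0,w)$.

Let $U(x)=e^{1-x}$ on $[w,1)$, and let $U$ be linear on $[0,w]$ with $U(0)=1$. Then $U$ is continuous on the circle, and $1\le U\le e$. Off $C$ the jumps decrease $U$, so $\mathcal AU\le-U$ there. On $C$,
$$\mathcal AU+U\le(e-1)(1/w+\beta)+e\le K.$$

For the minorization, let $S=\{s\in[0,\tau]:s\bmod1<2w\}$ and $j(s)=|S\cap[0,s]|$. Start from any $x\in C$. At a time $s\in S$, the path without jumps is in $[0,3w)$, and has so far spent at most $\frac32j(s)$ there. Decomposing at the first jump gives
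$$P^\tau(x,\cdot)\ge\int_S\beta e^{-3\beta j(s)/2}P^{\tau-s}(3w,\cdot)\,ds.$$
The right side does not depend on $x$, and has mass $\frac23(1-e^{-3\beta|S|/2})$. Moreover,
$$|S|\ge\max\{\min(\tau,2w),\,2w\tau\}=2w\max\{\min(K\tau/12,1),\,\tau\}\ge w\theta/6.$$
So $\beta|S|\ge2\epsilon$, and the mass is at least $\frac23(1-e^{-3\epsilon})$. This is at least $\epsilon$, because $\epsilon\le1/2$. Thus $C$ is $(\tau,\epsilon)$-small, and the process is in standard form.

The time to travel from $0$ back to $0$ is $Y=1-(3w-\xi/\beta)^+$, with $\xi$ standard exponential. Hence $\bar Y\ge1-3w\ge0.94$, and
$$\sigma^2\le e^{3w}\int_0^{3w}\beta(3w-s)^2\,ds\le10\beta w^3=\frac{4320\,\epsilon}{K^2\theta}\le\frac1{100}.$$
Lemma 9 gives $z\ne0$ with $\mathbf E(e^{-zY})=1$ and
$$|\mathrm{Re}\,z|\le\frac{250000\,\epsilon}{K^2\theta}.\tag{14}$$
Let $\psi(x)=\mathbf E_x(e^{-zH})$, where $H$ is the first positive time at which the process is at $0$. Then $\psi(0)=1=\psi(1-)$, so $\psi$ is continuous on the circle. It is piecewise $C^1$ and satisfies $\mathcal A\psi=z\psi$. Again (12) applies.

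### 5.3. Optimality of the time scale.

**Proof of Theorem 2.** Rescale time so that $\lambda=1$. Put $\tau=t^*$ and $K=\Lambda/B$, so that $\kappa=1+2K$.

Suppose first that $K\ge300$. Then $\kappa\le3K$, so $T\le27T_1$. If $\theta<6\epsilon$, then $T_1\le7K^2$, and we use the process of Section 5.1. Otherwise $T_1\le\frac76K^2\theta/\epsilon$, and we use that of Section 5.2. By (13) or (14), $|\mathrm{Re}\,z|\le3\cdot10^5/T_1$. Multiplying $U$ by $B$ gives a function with values in $[B,3B]$ which satisfies (2) with constant $KB=\Lambda$. The claim follows from (12).

Suppose now that $K<300$, so that $T\le601^3(1+t^*/\epsilon)$. We use one of two chains on $\{0,1\}$.

In the first, $0$ is absorbing and $1$ jumps to $0$ at rate $2$. Take $C=\{0\}$, $U(0)=1$ and $U(1)=2B$. The hypotheses hold, and the distance to stationarity from $1$ is $e^{-2t}$.

In the second, the state is resampled uniformly at rate $\gamma=-\log(1-\epsilon)/t^*\le2\epsilon/t^*$. Take $C=\{0,1\}$ and $U\equiv1$. The hypotheses again hold, and the distance to stationarity is $\frac12e^{-\gamma t}$.

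Since $\min(2,\gamma)\le4/(1+t^*/\epsilon)\le4\cdot601^3/T$, the slower of these two chains has the required property. ∎
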